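# Distributed Filtering for Nonlinear Uncertain Systems: When the Optimal Filter Can Be Attained Without Knowing the Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider state estimation over switching sensor networks for a discrete-time system with a known time-invariant linear part and unknown nonlinear dynamics. We ask when a distributed filter can match, in time-averaged mean square error, the Bayes filter that knows the dynamics and uses every measurement the network can deliver. We assume collective observability, jointly strongly connected topologies, Gaussian sensor noise of known covariance, and uniform square integrability of the process noise and of the increments of the dynamics. If the linear part has no invariant zero in the closed unit disc, one recursive filter attains this benchmark for all asymptotically stationary models with bounded second moments, and for any prescribed countable family of other models. The filter never sees the state. If there is such a zero, there are two models for which no common filter attains the benchmark, and we identify exactly which linear functions of the extended state remain attainable. Without such zeros and under sub-Gaussian tails, the cumulative excess error over $T$ steps is at most $O(\log^3T)$ times one plus the Kullback–Leibler cost of predicting the measurements.

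## I. Introduction

A sensor network often tracks a plant whose kinematics are known while the forces acting on it are not. Two losses then arise. Measurements reach each sensor late, and the sensor cannot run the optimal nonlinear filter because it lacks the model. The first loss is fixed by the network. This paper determines when the second can be removed.

For linear systems, distributed Kalman filters with bounded error under collective observability were given in [3], [4]. For nonlinear uncertain systems, Bai et al. [5] appended the unknown dynamics to the state and required only a bound on its increments. He, Zhang, Xue and Fang [1] carried this method over to jointly connected networks, obtaining the extended state distributed Kalman filter (ESDKF). The sequel [2] added quantization and sensor biases. It also noted that, for an observable time-invariant plant, observability of the extended state is a rank condition on the system matrix at $z=1$. These results bound the error. They do not compare it with the error attainable when the dynamics are known.

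Such comparisons have been studied in online learning, mostly for predicting outputs [6], [7]. For the state, Ye et al. [8] showed that an unknown linear system forces linear regret when only outputs are observed, and obtained sublinear regret by querying more informative measurements. Universal filters [9]–[11] need no such queries, but they estimate a signal that is itself observed through a known noisy channel. Training on later measurements or on Stein's risk estimate has been used in data assimilation [12], [13]. To our knowledge, no earlier work characterizes when the optimal filter for a partially measured state can be attained with unknown nonlinear dynamics.

For a known time-invariant linear part and the assumptions of Section II, we make three contributions.

1. We define a subspace $\mathcal S$ of extended states, which is trivial exactly when there is no invariant zero in $|z|\le1$. For every linear function of the extended state that vanishes on $\mathcal S$, we construct a recursive distributed filter that is asymptotically optimal for all steady models (Definition 3) and for any prescribed countable family of models.
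2. For every other linear function, we construct two models that no single filter can serve. Thus the condition is necessary and sufficient. Classical unknown-input filters require all zeros to lie inside the unit disc [14]. Attaining the optimal filter requires them to lie outside.
3. When $\mathcal S=\{0\}$ and the tails are sub-Gaussian, we bound the regret of state estimation by the cost of predicting the measurements. With known Gaussian process noise and a known initial law, this gives metric entropy bounds that need neither stability nor persistent excitation.

Several tools are borrowed. Writing a function of the state as a prediction of future measurements, by way of the Hahn–Banach theorem, is van Handel's approach to filter stability for a known model [15]. Here one representation must serve all models. Learning from an unbiased estimate of the loss follows [9], [10]. We also use Stein's identity [16], online gradient descent [17] with interleaving for delays [18], the information argument for short windows [19], stable inversion [20], controlled invariant subspaces [21], the score estimate of Jiang and Zhang [22], and the mixture argument of Yang and Barron [23].

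Section II formulates the problem, Section III states the results, Section IV works out two examples, and Section V concludes. All proofs are in the appendices.

### A. Notations

The Euclidean or Frobenius norm is $\|\cdot\|$, with inner product $\langle\cdot,\cdot\rangle$. The spectral radius is $\rho(\cdot)$. The map $\mathrm{sat}(\cdot,a)$ clips each coordinate to $[-a,a]$. We write $\mathrm{TV}$, $\mathrm{KL}$ and $\mathcal I$ for total variation distance, relative entropy and mutual information. The letter $c$ denotes constants that may change from line to line.

## II. Preliminaries and Problem Formulation

### A. Preliminaries in Graph Theory

The sensors form the set $\mathcal V=\{1,\dots,N\}$. At time $k$, each sensor takes a measurement and then sends one message along each outgoing edge of a digraph $\mathcal G_k$. The sequence $\{\mathcal G_k\}$ is deterministic and need not be known. A finite set of digraphs is *jointly strongly connected* if their union is strongly connected.

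We say that $(t,j)$ *reaches* $(k,i)$ if a value held by sensor $j$ at time $t$ can be relayed to sensor $i$ through $\mathcal G_t,\dots,\mathcal G_k$, using at most one edge of each graph.

### B. Problem Formulation

The plant and the sensors are
$$x_{k+1}=\bar Ax_k+\bar GF_k+\bar\omega_k,\qquad y_{k,i}=\bar H_ix_k+v_{k,i},\tag{1}$$
with state $x_k\in\mathbb R^n$ and uncertain dynamics $F_k\in\mathbb R^p$. Stacking over the sensors gives $y_k,v_k\in\mathbb R^m$ and $\bar H$. As in [1], put $u_k=F_{k+1}-F_k$ and
$$X_k=\begin{pmatrix}x_k\\F_k\end{pmatrix},\quad A=\begin{pmatrix}\bar A&\bar G\\0&I_p\end{pmatrix},\quad D=\begin{pmatrix}0\\I_p\end{pmatrix},\quad \Pi=(I_n\ \ 0).$$
With $\omega_k=\Pi^T\bar\omega_k$, $H_i=\bar H_i\Pi$ and $H=\bar H\Pi$, the extended system is
$$X_{k+1}=AX_k+Du_k+\omega_k,\qquad y_k=HX_k+v_k.\tag{2}$$
Its dimension is $\nu=n+p$.

**Definition 1.** A *model* is a probability law $P$ of $\{X_k\}$ such that $E\|X_0\|^2<\infty$, $E\{\bar\omega_k\mid X_0,\dots,X_k\}=0$, and the variables $\|u_k\|^2+\|\bar\omega_k\|^2$ are uniformly integrable.

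The main case is $F_k=F(x_k,k)$ with independent zero-mean process noise. Random disturbances and dynamics with memory are also allowed. The moment condition is slightly stronger than that of [1]. It holds if some moment of order greater than two is bounded, and no bound has to be known. Both $x_k$ and $F_k$ may be unbounded.

**Assumption 1.** The noises $v_{k,i}\sim\mathcal N(0,R_i)$, $R_i>0$, are mutually independent and independent of $\{X_k\}$. We write $R=\mathrm{blockdiag}\{R_i\}$.

**Assumption 2.** The pair $(A,H)$ is observable.

This is the collective observability condition of [1] in the time-invariant case.

**Assumption 3.** Time is divided into consecutive intervals of length at most $k^0$, on each of which the digraphs are jointly strongly connected.

Each complete interval carries a value to at least one new sensor, until all have it. Hence, with $d=Nk^0$, every $(t,j)$ with $t\le k-d$ reaches every $(k,i)$. The sensors know $\bar A,\bar G,\bar H,R$ and $d$.

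Let $\mathcal Y_{k,i}$ be the $\sigma$-field generated by those $y_{t,j}$ for which $(t,j)$ reaches $(k,i)$. No protocol gives sensor $i$ more information. Relaying the measurements of the last $d$ instants gives all of it, with messages of at most $dm$ time-stamped scalars.

**Definition 2.** Let $C$ be a matrix with $\nu$ columns. A *distributed filter* for $CX_k$ is a family of $\mathcal Y_{k,i}$-measurable estimates $\hat z_{k,i}$. Under a model $P$, the optimal filter is $z^P_{k,i}=E_P\{CX_k\mid\mathcal Y_{k,i}\}$, and the *regret* is
$$\mathrm{Reg}_{T,i}(P)=\sum_{k<T}E_P\big\{\|\hat z_{k,i}-CX_k\|^2-\|z^P_{k,i}-CX_k\|^2\big\}=\sum_{k<T}E_P\|\hat z_{k,i}-z^P_{k,i}\|^2 .$$
The filter is *asymptotically optimal* under $P$ if $\mathrm{Reg}_{T,i}(P)=o(T)$ for every $i$.

Some restriction on the model is unavoidable. If $F(x,k)$ is an arbitrary sequence of signs, the optimal filter knows $F_k$ before it has affected any measurement. We therefore consider arbitrary countable families of models, together with the following nonparametric class.

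**Definition 3.** A model is *steady* if either

- (a) $\sup_kE\|X_k\|^2<\infty$ and the law of $(X_{t+k})_{k\ge0}$ converges in total variation as $t\to\infty$; or
- (b) $\rho(\bar A)\le1$ and the law of $(u_{t+k},\bar\omega_{t+k})_{k\ge0}$ converges in total variation.

Case (a) includes every model with measurable $F=F(x)$, i.i.d. process noise with a positive density, an invariant probability law and bounded second moments. Case (b) includes targets whose state and acceleration grow without bound.

## III. Main Results

Call a deterministic sequence $(S_k)_{k\ge0}$ in $\mathbb R^\nu$ *silent* if it is bounded and
$$S_{k+1}-AS_k\in\mathrm{range}\,D,\qquad HS_k=0\qquad\text{for all }k.$$
Let $\mathcal S$ be the subspace of initial values of silent sequences.

**Lemma 1.** $\mathcal S=\{0\}$ if and only if
$$\mathrm{rank}\begin{pmatrix}zI_n-\bar A&-\bar G\\ \bar H&0\end{pmatrix}=n+p\qquad\text{for all complex }|z|\le1.\tag{3}$$

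A point at which this rank is less than $n+p$ is called an *invariant zero*. The next lemma shows that a function of the extended state that vanishes on $\mathcal S$ can be read from present and future outputs, almost independently of the uncertain dynamics.

**Lemma 2.** Let Assumption 2 hold and $C\mathcal S=\{0\}$. For each $\varepsilon>0$ there are an integer $h$ and matrices $L_j,\Lambda_j$ such that every sequence $\{X_k\}$ satisfies
$$CX_k=\sum_{j=0}^hL_jHX_{k+j}+\sum_{j=0}^{h-1}\Lambda_j(X_{k+j+1}-AX_{k+j}),\qquad \sum_j\|\Lambda_jD\|\le\varepsilon.\tag{4}$$

The filter consists of a linear prediction and a learned correction. Choose $K$ with $A-KH$ nilpotent. Set $Z_k=0$ for $k\le0$, and for $k\ge0$ put
$$r_k=y_k-HZ_k,\qquad Z_{k+1}=AZ_k+Kr_k,\qquad \bar X_k=A^{d-1}Z_{k-d+1}.\tag{5}$$
Every sensor knows $\bar X_k$ at time $k$. We set $y_k=r_k=0$ for $k<0$.

Fix a sensor $i$. A sequence $\psi_k$ is *regular* if $\psi_k$ is $\mathcal Y_{k,i}$-measurable and continuously differentiable in $y_k$, and both $\psi_k$ and its Jacobian $\nabla\psi_k$ with respect to $y_k$ are bounded uniformly in $k$ and the data. A *feature* is a scalar regular sequence for which both bounds are at most one.

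We use the following model-free features. Let $\pi_k$ be the set of pairs $(k-t,j)$ such that $t>k-d$ and $(t,j)$ reaches $(k,i)$. It takes finitely many values. Let $\tilde y_k$ list the residuals $y_{t,j}-H_jA^{t-k+d-1}Z_{k-d+1}$ for these pairs. The *radial features* are
$$\mathbf 1\{\pi_k=\pi\}\exp\big(-\|(o_{k-d-l+1},\dots,o_{k-d},\tilde y_k)-\zeta\|^2\big),\tag{6}$$
where $o$ is either $y$ or $r$, $l\ge1$, $\pi$ is any pattern, and $\zeta$ is any rational vector.

Given a sequence of features $\phi^1,\phi^2,\dots$, the filter runs in stages $M=1,2,\dots$. Stage $M$ uses (4) with $\varepsilon=M^{-2}$, together with
$$\tau_M=h+d,\qquad \eta_M=M^{-5}\Big(1+\sum_j\|L_j\|+\sum_j\|\Lambda_j\|\Big)^{-2}.$$
Its starting time is $T_M$, where $0=T_1<T_2<\cdots$ and $T_M\ge M\sum_{j\le M}\tau_jj^2/\eta_j$ for $M\ge2$.

**Table I. The filter of sensor $i$ for $T_M\le k<T_{M+1}$**

| Step | Operation |
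|---|---|
| Prediction | Relay recent measurements and compute $\bar X_k$ from (5). |
| Correction | $\hat z_{k,i}=C\bar X_k+W_k\phi_k$, where $\phi_k=(\phi^1_k,\dots,\phi^M_k)^T$. |
| Label, at time $k+\tau_M$ | $\lambda_k=\sum_jL_jy_{k+j}-C\bar X_k$. |
| Gradient | $G_k=(W_k\phi_k-\lambda_k)\phi_k^T+L_0R(\nabla\phi_k)^T$. |
| Weight update | $W_{k+\tau_M}$ is the projection of $W_k-\eta_MG_k$ on the ball of radius $M$, if $k+\tau_M<T_{M+1}$. The first $\tau_M$ weights of the stage are zero. |

**Theorem 1.** Let Assumptions 1–3 hold and $C\mathcal S=\{0\}$.

1. If the features include (6), the filter of Table I is asymptotically optimal under every steady model.
2. For any countable family of models, countably many features can be added so that the filter is also asymptotically optimal under every member of the family.
3. Under every model, the time-averaged mean square error of the filter is bounded.

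The filter in part 1 uses no nominal dynamics, no smoothness of $F$ and no knowledge of the process noise law. The topologies need not be periodic. The next theorem shows that the condition on $C$ cannot be weakened, whatever the filter and the protocol.

**Theorem 2.** Let Assumptions 1–3 hold and $C\mathcal S\ne\{0\}$. For each sensor $i$ with $\bar H_i\ne0$, there are two models $P,P'$ that generate the same law of the measurements and such that every distributed filter satisfies
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}_{T,i}(P)+\mathrm{Reg}_{T,i}(P')}{T}>0.$$
The two models can be chosen Gaussian, and then also steady if $\rho(\bar A)\le1$. Alternatively, both can be chosen of the form $F_k=F(x_k,k)$ with independent process noise.

Taking $C=I_\nu$ and applying Lemma 1 gives the characterization.

**Corollary 1.** Under Assumptions 1–3, the following are equivalent for the estimation of $X_k$.

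1. There is no invariant zero in the closed unit disc.
2. For every countable family of models, one distributed filter is asymptotically optimal under all its members and under all steady models.
3. Every two models have a common asymptotically optimal distributed filter.

Thus the rank condition used at $z=1$ in [2] to obtain bounded error gives optimal error precisely when it holds on the whole disc.

We finally turn to finite horizons. Call a model *$\sigma$-sub-Gaussian* if $E\exp(\|\zeta\|^2/\sigma^2)\le2$ for $\zeta=X_0,u_k,\bar\omega_k$ and all $k$. Let $\mathrm{KL}_t(P\|Q)$ be the relative entropy between the laws of $(y_0,\dots,y_t)$ under two models.

**Theorem 3.** Let Assumptions 1–3 and (3) hold, and let $\sigma>0$. For every model $Q$ and every $T\ge2$, there is a distributed filter for $X_k$ such that, for all $\sigma$-sub-Gaussian models $P$ and all $i$,
$$\mathrm{Reg}_{T,i}(P)\le c\,(\log T)^3\big(1+\mathrm{KL}_{2T}(P\|Q)\big).$$
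The constant depends only on $\bar A,\bar G,\bar H,R,d$ and $\sigma$.

**Corollary 2.** In the setting of Theorem 3, let the law of $x_0$ be known, and let the $\bar\omega_k$ be i.i.d. $\mathcal N(0,\Sigma)$, independent of $x_0$, with known $\Sigma>0$. Let $\mathcal F$ be a class of functions $F(x,k)$ whose models $P_F$ are $\sigma$-sub-Gaussian. Suppose that $N_\varepsilon$ members of $\mathcal F$ form an $\varepsilon$-net in the supremum norm over all $x$ and $k\le2T$. Then some distributed filter satisfies
$$\sup_{F\in\mathcal F}\mathrm{Reg}_{T,i}(P_F)\le c\,(\log T)^3\big(1+\log N_\varepsilon+\|\Sigma^{-1}\|T\varepsilon^2\big).$$

The linear dependence on $\log N_\varepsilon$ cannot be improved for general classes. For $b\le T$, take the $2^b$ functions whose first coordinate is an arbitrary sign at each time $k<b$ and which otherwise vanish. Under the uniform prior, the sign at time $k$ is independent of $y_0,\dots,y_k$. Every filter therefore has worst-case regret at least $b$.

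## IV. Examples

**Example 1.** Take the simulation system of [1], with Gaussian noises and a Gaussian initial state. Its state consists of two positions and two velocities, and the velocities are driven by
$$F(x,k)=\tfrac13\big(\sin x(3)+k,\ \sin x(4)+k\big)^T.$$
The network as a whole measures both positions. If they vanish identically along a noise-free trajectory, so do the velocities and $F$. Hence $\mathcal S=\{0\}$.

Now replace the sine by an unknown $2\pi$-periodic, 1-Lipschitz function bounded by one. Then $\log N_\varepsilon=O(1/\varepsilon)$, and Corollary 2 gives regret $O(T^{1/3}\log^3T)$ at every sensor. This holds although the state and $F_k$ diverge and no sensor is observable alone.

**Example 2.** For real $z_0\ne1$, consider
$$x_{k+1}(1)=x_k(2)+F_k+\bar\omega_k(1),\quad x_{k+1}(2)=z_0x_k(2)+\bar\omega_k(2),\quad y_k=x_k(1)+v_k.$$
The extended system is observable, so bounded error is always possible. The noise-free trajectories with zero output are the multiples of $(0,z_0^k,-z_0^k)^T$. If $|z_0|>1$, Theorem 1 applies to the whole extended state. If $|z_0|\le1$, it applies exactly to the combinations of $x_k(1)$ and $x_k(2)+F_k$.

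For $0<|z_0|<1$, $x_0=0$ and standard Gaussian noise, the obstruction is easy to see. The dynamics $F=0$ and $F=-2x(2)$ are exchanged by reversing the sign of $x(2)$. They produce the same measurement law and opposite optimal estimates of $x(2)$.

## V. Conclusion

For plants with a known time-invariant linear part and known Gaussian sensor noise, the invariant zeros decide whether ignorance of the nonlinear dynamics has a lasting cost. Over steady models and countable families, the cost can be removed for the linear functions of the extended state that vanish on $\mathcal S$. For all other linear functions, two models already force it.

The filters relay raw measurements and use all the sensor matrices, so they need more communication and prior knowledge than the ESDKF. No computational efficiency is claimed. A corresponding characterization for time-varying linear parts remains open.

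## Appendix A. Proofs of Lemmas 1 and 2

**Structure of $\mathcal S$.** A shift of a silent sequence is silent. Hence there is a linear map $\Gamma:\mathcal S\to\mathcal S$ with $(\Gamma-A)\mathcal S\subset\mathrm{range}\,D$. Put $\mathcal D=\mathcal S\cap\mathrm{range}\,D$ and $\mathcal S_r=\sum_j\Gamma^j\mathcal D$.

Every silent sequence satisfies $S_{k+1}-\Gamma S_k\in\mathcal D$. The map induced by $\Gamma$ on $\mathcal S/\mathcal S_r$ therefore has only bounded orbits. By pole placement, add to $\Gamma$ a map into $\mathcal D$ so that its eigenvalues on $\mathcal S_r$ lie in $|z|<1$ and differ from those on the quotient. Then $\mathcal S_r$ has an invariant complement, on which $\Gamma$ is power bounded. This gives a $\Gamma$-invariant decomposition
$$\mathcal S=\mathcal S_r\oplus\mathcal S_s\oplus\mathcal S_c\tag{7}$$
with the following properties.

- On $\mathcal S_r\oplus\mathcal S_s$, the spectral radius of $\Gamma$ is less than one.
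- On $\mathcal S_c$, $\Gamma$ is orthogonal for a suitable inner product.
- By controllability, each point of $\mathcal S_r$ lies on a periodic silent sequence.
- $\Pi$ is injective on $\mathcal S_s$, since $\mathcal S\cap\ker\Pi=\mathcal D\subset\mathcal S_r$.

**Proof of Lemma 1.** If $\mathcal S\ne\{0\}$, then $\Gamma$ has a complex eigenvector $(x,f)$ with eigenvalue $|z|\le1$. Since $\Pi(\Gamma-A)=0$ and $H=0$ on $\mathcal S$, we get $zx=\bar Ax+\bar Gf$ and $\bar Hx=0$. So (3) fails. Conversely, if $(x,f)\ne0$ is a null vector at some $|z|\le1$, the real and imaginary parts of $z^k(x,f)$ are silent, and one of them has a nonzero initial value. ∎

**Proof of Lemma 2.** It suffices to treat one row $a^T$ of $C$. Let $V_h$ be the space of tuples $(X_0,u_0,\dots,u_{h-1})$ for which $X_{j+1}=AX_j+Du_j$ gives $HX_j=0$ for $0\le j\le h$. By observability, on $V_h$,
$$\|X_j\|\le c\max_t\|u_t\|\qquad(0\le j\le h-\nu),\tag{8}$$
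with $c$ independent of $h$.

We claim that $|a^TX_0|\le\varepsilon\max_t\|u_t\|$ on $V_h$ for all large $h$. Otherwise, normalize counterexamples by $\max_t\|u_t\|=1$ and take a diagonal subsequence as $h\to\infty$. By (8), the limit is a silent sequence with $|a^TX_0|\ge\varepsilon$. This contradicts $C\mathcal S=\{0\}$.

By the Hahn–Banach theorem, there are vectors $\gamma_j$ with $\sum_j\|\gamma_j\|\le\varepsilon$ and $a^TX_0=\sum_j\gamma_j^Tu_j$ on $V_h$. Since $V_h$ is the kernel of the output map, there are rows $L_j$ such that
$$a^TX_0-\sum_j\gamma_j^Tu_j=\sum_jL_jHX_j$$
for all $X_0$ and $u_j$. On arbitrary sequences, the functional $a^TX_0-\sum_jL_jHX_j$ thus vanishes whenever all the differences $X_{j+1}-AX_j$ vanish. It therefore equals $\sum_j\Lambda_j(X_{j+1}-AX_j)$ for some rows $\Lambda_j$, and comparison gives $\Lambda_jD=\gamma_j^T$. ∎

## Appendix B. Proof of Theorem 1

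Fix a sensor and a model, and write $\mathcal Y_k=\mathcal Y_{k,i}$. Put $\xi_k=X_k-Z_k$ and $e_k=X_k-\bar X_k$. Then
$$\begin{aligned}\xi_{k+1}&=(A-KH)\xi_k+Du_k+\omega_k-Kv_k,\\ r_k&=H\xi_k+v_k,\qquad e_k=\xi_k+\sum_{j=1}^{d-1}A^{j-1}Kr_{k-j}.\end{aligned}\tag{9}$$
For $k\ge\nu+d$, the vectors $\xi_k,r_k,e_k$ are fixed finite moving averages of $(u,\omega,v)$. Their squared norms are therefore uniformly integrable.

Define $J_k(\psi)=E\|\psi-Ce_k\|^2$ and $g_k=E\{Ce_k\mid\mathcal Y_k\}$. The regret is $\sum_{k<T}[J_k(W_k\phi_k)-J_k(g_k)]$.

### Step 1: The label is almost unbiased

Let $\psi$ be a bounded function of $y_0,\dots,y_k$ with a bounded continuous derivative in $y_k$. It may also depend on an independent auxiliary variable. By (4),
$$\lambda_k-Ce_k=\sum_jL_jv_{k+j}-\sum_j\Lambda_j\omega_{k+j}-\sum_j\Lambda_jDu_{k+j}.\tag{10}$$
The terms $v_{k+j}$ with $j\ge1$ and $\omega_{k+j}$ with $j\ge0$ are orthogonal to $\psi$. Gaussian integration by parts in $v_k$ gives $E\langle L_0v_k,\psi\rangle=E\langle L_0R,\nabla\psi\rangle$. With $\bar u=\sup_kE\|u_k\|$, it follows that
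$$\big|E\{\langle\lambda_k,\psi\rangle-\langle L_0R,\nabla\psi\rangle\}-E\langle Ce_k,\psi\rangle\big|\le\varepsilon\bar u\sup\|\psi\|.\tag{11}$$

### Step 2: The filter competes with every finite combination of features

Fix a matrix $W$ that uses finitely many features, padded with zeros as needed. Consider a stage $M\ge\|W\|$ that contains those features.

The weight $W_k$ depends only on $y_0,\dots,y_{k-d}$. Thus (11) applies to $(W_k-W)\phi_k$, whose norm is at most $2M^{3/2}$. By convexity and (11),
$$J_k(W_k\phi_k)-J_k(W\phi_k)\le2E\langle G_k,W_k-W\rangle+4\bar uM^{-1/2}.$$
Let $W_k^+$ be the projection of $W_k-\eta_MG_k$. Since projection does not increase the distance to $W$,
$$2\langle G_k,W_k-W\rangle\le\frac{\|W_k-W\|^2-\|W_k^+-W\|^2}{\eta_M}+\eta_M\|G_k\|^2.$$
Over any initial part of the stage, the first terms telescope along the $\tau_M$ residue classes to at most $\tau_MM^2/\eta_M$. By (10) and the choice of $\eta_M$, we have $\eta_ME\|G_k\|^2\le c/M$.

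If $T$ lies in stage $M\ge2$, the telescoped terms of all stages so far add up to at most $T_M/M\le T/M$. The other terms are $O(M^{-1/2})$ per step of stage $M$, and the finitely many early stages contribute a constant. Hence
$$\limsup_{T\to\infty}\frac1T\sum_{k<T}\big[J_k(W_k\phi_k)-J_k(W\phi_k)\big]\le0.\tag{12}$$
Taking $W=0$ proves part 3.

### Step 3: Regular approximation of the optimal filter

Let $\mathcal Y_k^-$ be generated by the measurements in $\mathcal Y_k$ that were taken before time $k$. Let $z$ stack the vectors $R_j^{-1/2}(y_{k,j}-H_j\bar X_k)$ for the available measurements of time $k$. Then $z=\tilde He_k+\tilde v$, where $\tilde H$ stacks the matrices $R_j^{-1/2}H_j$ and $\tilde v$ is standard Gaussian and independent of $(e_k,\mathcal Y_k^-)$.

Let $\mu$ be the conditional law of $e_k$ given $\mathcal Y_k^-$, and let $\gamma$ be the standard Gaussian density. The conditional density of $z$ is $f(z)=\int\gamma(z-\tilde He)\mu(de)$. For $a,\delta>0$, define
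$$\psi_k=\frac{\int\mathrm{sat}(Ce,a)\gamma(z-\tilde He)\mu(de)}{f(z)+\delta}=\frac{f(z)}{f(z)+\delta}\,E\{\mathrm{sat}(Ce_k,a)\mid\mathcal Y_k\}.$$
For all data, $\|\psi_k\|\le ca$ and $\|\nabla\psi_k\|\le ca/\delta$, so $\psi$ is regular. Splitting the expectation at $\|z\|=t\ge1$ gives
$$E\frac{\delta}{f(z)+\delta}\le c(t^{-2}+\delta t^m).\tag{13}$$
Choose $a$ large, using uniform integrability, and then $\delta$ small. For every $\epsilon>0$ this gives a regular $\psi$ with
$$\sup_k\,[J_k(\psi_k)-J_k(g_k)]=\sup_kE\|\psi_k-g_k\|^2\le\epsilon.\tag{14}$$
For each model of a countable family and each $\epsilon=1,1/2,1/3,\dots$, add the rescaled coordinates of $\psi$ to the features. Then (12) and (14) prove part 2.

### Step 4: For steady models, a finite window predicts as well as the whole past

Take $o=y$ in case (a) of Definition 3, and $o=r$ in case (b). By (9), the law of $(o_{t+k},e_{t+k})_{k\ge0}$ converges in total variation to a law $\bar P$, which is necessarily stationary. The second moments of $o_k$ are bounded. For fixed $h$, put
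$$U_k=(o_0,\dots,o_{k-d}),\quad w_k=(o_{k-d-l+1},\dots,o_{k-d}),\quad b_k=(o_{k-d+1},\dots,o_{k+h}).$$
Using independent randomness, draw $U_k'$ from the conditional law of $U_k$ given $w_k$. Let $\theta_k$ be the total variation distance between the laws of $(U_k,b_k)$ and $(U_k',b_k)$. We show that
$$\lim_{l\to\infty}\limsup_{T\to\infty}\frac1T\sum_{k<T}\theta_k=0.\tag{15}$$

Given $U_k$ and the entire process $X$, the block $b_k$ is Gaussian with covariance determinant $(\det R)^{h+d}$. Since $b_k$ has bounded second moments, $\mathcal I(b_k;U_k)\le c$. By lower semicontinuity, the information $\mathcal I_l$ between block and window under $\bar P$ is also at most $c$. It is nondecreasing in $l$, so $\alpha_l=\sup_j\mathcal I_j-\mathcal I_l\to0$.

Let $\kappa$ be the conditional law of the block given the window under $\bar P$. For a subvector $V$ of $U_k$ containing $w_k$, write
$$\Delta(V)=\mathrm{TV}\big(\mathrm{Law}(V,b_k),\ \mathrm{Law}(V)\otimes\kappa\big).$$
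Then $\theta_k\le\Delta(U_k)+\Delta(w_k)\le2\Delta(U_k)$.

Given $\delta>0$, fix $t$ such that the law of $(o_k)_{k\ge t}$ is within $\delta$ of its limit. Let $O=(o_0,\dots,o_{t-1})$ and $V_k=(o_t,\dots,o_{k-d})$. For large $k$, two applications of Pinsker's inequality give
$$\Delta(U_k)\le\Delta(V_k)+\sqrt{\mathcal I(O;b_k\mid V_k)},\qquad\Delta(V_k)\le\sqrt{\alpha_l}+2\delta.\tag{16}$$
By the chain rule, the informations in (16) for $k<T$ add up to at most $(h+d)\,\mathcal I(O;o_t,\dots,o_{T+h})$.

This last information is $O(\log T)$. Indeed, the linear map from $(o_0,\dots,o_{T+h})$ to $(y_0,\dots,y_{T+h})$ is the identity in case (a). In case (b) it is
$$y_k=r_k+\sum_{j<k}HA^{k-1-j}Kr_j,$$
whose norm is polynomial in $T$ because $\rho(A)\le1$. Hence, given $X$, the vector $(o_0,\dots,o_{T+h})$ is Gaussian with covariance at least $T^{-c}I$. Its Schur complements obey the same bound. The differential entropy of $O$ given $o_t,\dots,o_{T+h}$ is thus at least $-c\log T$, while that of $O$ is finite.

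Averaging (16) now bounds the upper limit in (15) by $2\sqrt{\alpha_l}+4\delta$. Since $\delta$ is arbitrary, (15) follows.

### Step 5: Radial features suffice for steady models

Given $\epsilon>0$, take $\psi$ from (14). Take a label with $\varepsilon\bar u\sup\|\psi\|\le\epsilon$, and use its horizon $h$ in Step 4. The pair $(U_k,\tilde y_k)$ is an invertible linear transform of the available data, so we may write $\psi_k=\psi_k(U_k,\tilde y_k)$.

Identity (4) implies $\sum_jL_jHA^j=C$. By (5), both $\lambda_k$ and $\tilde y_k$ are therefore linear functions of $r_{k-d+1},\dots,r_{k+h}$. For $l\ge\nu$, they are linear functions of $(w_k,b_k)$ in both cases (a) and (b), with coefficients depending on $k$ only through $\pi_k$.

Put $\psi_k'=\psi_k(U_k',\tilde y_k)$. The quantity
$$\|\psi_k\|^2-2\langle\lambda_k,\psi_k\rangle+2\langle L_0R,\nabla\psi_k\rangle$$
is a function of $(U_k,b_k)$, bounded in absolute value by $c(1+\|\lambda_k\|)$. By coupling and the Cauchy–Schwarz inequality, replacing $U_k$ by $U_k'$ changes its mean by at most $c\sqrt{\theta_k}$, with $c$ independent of $k$ and $l$. Applying (11) to both $\psi_k$ and $\psi_k'$ gives
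$$J_k(\psi_k')\le J_k(\psi_k)+4\epsilon+c\sqrt{\theta_k}.$$
By (14) and (15), we can fix $l$ so that
$$\limsup_{T\to\infty}\frac1T\sum_{k<T}[J_k(\psi'_k)-J_k(g_k)]\le6\epsilon.\tag{17}$$

For each pattern $\pi$, let $\bar J_\pi$ be the least mean square error, under $\bar P$, of estimating $Ce_k$ from $(w_k,\tilde y_k)$. The estimate $\psi_k'$ is a uniformly bounded randomized function of $(w_k,\tilde y_k)$. Convergence in total variation and uniform integrability thus give
$$J_k(\psi_k')\ge\bar J_{\pi_k}-o(1).$$
Rational translates of a Gaussian span a dense subspace of $C_0$, and hence of $L^2$ of any probability measure. For each $\pi$, choose a finite combination of them whose error under $\bar P$ is at most $\bar J_\pi+\epsilon$. Together these form a finite combination $W\phi_k$ of the features (6), with
$$J_k(W\phi_k)\le\bar J_{\pi_k}+\epsilon+o(1).$$
By (12) and (17), $\limsup_T\mathrm{Reg}_{T,i}/T\le7\epsilon$. This proves part 1. ∎

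## Appendix C. Proof of Theorem 2

In each construction, $P$ is the law of a process $X$ with $F\equiv0$, and $P'$ is the law of $X'_k=X_k+S_k$ for a process $S_k\in\mathcal S$. Use the same sensor noise for both. The measurements then coincide, and the two optimal filters differ by $\Delta_k=E\{CS_k\mid\mathcal Y_{k,i}\}$. Every filter satisfies
$$\mathrm{Reg}_{T,i}(P)+\mathrm{Reg}_{T,i}(P')\ge\frac12\sum_{k<T}E\|\Delta_k\|^2,\qquad E\|\Delta_k\|^2\ge\frac{\|E\{\beta_kCS_k\}\|^2}{E\beta_k^2},\tag{18}$$
where $\beta_k$ is any nonzero square integrable $\mathcal Y_{k,i}$-measurable scalar. We use the decomposition (7). In the first two constructions the $\bar\omega_k$, $k\in\mathbb Z$, are i.i.d. $\mathcal N(0,I_n)$.

**Gaussian models when $C\mathcal S_c\neq\{0\}$.** Choose $s\in\mathcal S_c$ with $Cs\ne0$. Let $S_0$ be standard Gaussian on $\mathcal S_c$ for the $\Gamma$-invariant inner product, independent of the noises, and put $S_k=\Gamma^kS_0$. Let $\chi$ be the product of $s$ and $S_0$ in that inner product, so that $E\{\chi S_0\}=s$.

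Take a nonzero row $b^T$ of $\bar H_i$ and set $x_0=\chi b$. Let $\beta_k$ be the corresponding entry of $y_{0,i}$. Then $E\{\beta_kCS_k\}=\|b\|^2C\Gamma^ks$. This is a nonzero finite trigonometric sum, so its squared norm has a positive time average, and (18) gives the claim.

**Gaussian models when $C(\mathcal S_r\oplus\mathcal S_s)\ne\{0\}$.** Set $x_0=0$. The vector
$$\varrho_k=\begin{pmatrix}y_{k,i}-H_i\bar X_k\\ r_{k-d}\end{pmatrix}$$
is $\mathcal Y_{k,i}$-measurable. By (9), for large $k$ it equals a finite sum $\sum_{j\ge0}\Phi_j\bar\omega_{k-1-j}$ plus a finite moving average of $v$.

We claim that $\Phi(z)=\sum_jz^j\Phi_j$ is nonzero for every $|z|<1$. At $z=0$, its upper block is $\bar H_i\ne0$. For $z\ne0$, its lower block is $z^dH(I-z(A-KH))^{-1}\Pi^T$. Suppose that this vanishes. Then every vector $\xi=(I-z(A-KH))^{-1}\Pi^Tx$ satisfies $H\xi=0$, and hence $(I-zA)\xi=\Pi^Tx$. The last $p$ rows show that the last $p$ coordinates of $\xi$ vanish. By dimension, these vectors fill $\mathbb C^n\times\{0\}$. This forces $\bar H=0$, a contradiction.

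For generic real vectors $a,b$, the polynomial $q(z)=a^T\Phi(z)b$ is therefore nonzero at each eigenvalue of $\Gamma$ on $\mathcal S_r\oplus\mathcal S_s$. So $q(\Gamma)$ is invertible on that space, and we can choose $s$ in it with $Cq(\Gamma)s\ne0$. Put
$$S_k=\sum_{j\ge0}\Gamma^js\,b^T\bar\omega_{k-1-j}.$$
Since $\Pi(\Gamma-A)=0$ on $\mathcal S$, the process noise of $X'$ is $(I+\Pi sb^T)\bar\omega_k$. It is independent of $X'_0,\dots,X'_k$. With $\beta_k=a^T\varrho_k$, we get $E\{\beta_kCS_k\}=Cq(\Gamma)s$ for large $k$, and (18) gives the claim.

In both constructions, the pair of increments and process noise is stationary Gaussian under $P$ and under $P'$. Both laws are therefore models, and they are steady if $\rho(\bar A)\le1$.

**Models of the form $F_k=F(x_k,k)$.** Set $x_0=0$. If $C$ does not vanish on $\mathcal S_r$ or does not vanish on $\mathcal S_c$, Appendix A gives a deterministic silent sequence for which $\|CS_k\|^2$ has a positive time average. Then $\Delta_k=CS_k$, and $F'_k$ depends on $k$ alone.

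Otherwise $C\mathcal S_s\ne\{0\}$. Take $a,b,q$ as above, and $s\in\mathcal S_s$ with $Cq(\Gamma)s\ne0$. Let $\mathbb K$ be the countable field generated by the entries of $\bar A$, $b$ and the vectors $\Gamma^js$. Choose real numbers $t,t_0,t_1,\dots$ that are algebraically independent over $\mathbb K$, with $t_k\to1$. Let the $\epsilon_k$ be i.i.d. uniform on $\{\pm1\}^n$, and set
$$\bar\omega_k=t_k\epsilon_k,\qquad S_0=0,\qquad S_{k+1}=\Gamma S_k+t\,s\,b^T\bar\omega_k.$$
The process noise of $X'$ is independent and has mean zero. It is bounded, as are the increments $u'_k$. Moreover, $E\{a^T\varrho_k\,CS_k\}\to t\,Cq(\Gamma)s\ne0$, so (18) applies. Finally,
$$x'_k=\sum_{j<k}t_{k-1-j}\bar A^j\epsilon_{k-1-j}+\sum_{j<k}t\,t_{k-1-j}\,\Pi\Gamma^js\,b^T\epsilon_{k-1-j}.$$
By algebraic independence, $x_k'$ determines each vector $\Pi\Gamma^js\,b^T\epsilon_{k-1-j}$. Since $\Pi$ is injective on $\mathcal S_s$, it determines $S_k$. Hence $F_k'$ is a function of $(x_k',k)$. ∎

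## Appendix D. Proofs of Theorem 3 and Corollary 2

We first record a variant of the estimate in [22], proved by the method of that paper.

**Lemma 3.** Let $f_1,f_2$ be location mixtures of the standard Gaussian density $\gamma$ in dimension at most $m$. Let $0<\delta\le1/e$ and $s_j=\nabla f_j/(f_j+\delta)$. Then, with $c$ depending only on $m$,
$$\int\|s_1-s_2\|^2f_1\le c\big(\log^3(1/\delta)\,\mathrm{KL}(f_1\|f_2)+\delta\big).$$

*Proof.* If $\tilde v$ is the Gaussian component of a sample $z$ from $f_j$, then
$$\nabla f_j/f_j=-E\{\tilde v\mid z\},\qquad E\{e^{\|\tilde v\|^2/2}\mid z\}=\gamma(0)/f_j.$$
The first identity is Tweedie's formula. Jensen's inequality gives $\|\nabla f_j\|\le f_j\sqrt{2\log(1/f_j)}$. Since $t\sqrt{\log(1/t)}$ increases on $(0,1/e]$, we get $\|s_j\|\le\beta:=\sqrt{2\log(1/\delta)}$.

Put $f=f_1-f_2$ and $w=1/(f_1+f_2+2\delta)$, so that $\|\nabla w\|\le\beta w$. The identity $\nabla f=(s_1-s_2)/(2w)+f(s_1+s_2)/2$ yields
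$$\int\|s_1-s_2\|^2f_1\le8\int\big(\|\nabla f\|^2+\beta^2f^2\big)w.\tag{19}$$

Fix a coordinate derivative $\partial$ and put $a_j^2=\int(\partial^jf)^2w$. We may assume $f\ne0$, so that all $a_j>0$. The Hellinger bound gives $a_0^2\le2\,\mathrm{KL}(f_1\|f_2)$. Since $\int(\partial^j\gamma)^2\le j!$, we also have $a_j^2\le2j!/\delta$. Integration by parts gives $a_j^2\le a_{j-1}(a_{j+1}+\beta a_j)$, that is,
$$a_{j+1}/a_j\ge a_j/a_{j-1}-\beta.$$

Let $J=\lceil\log(1/\delta)\rceil$. Either $a_1\le(J\beta+e\sqrt{J+1})a_0$, or $a_{j+1}/a_j\ge e\sqrt{J+1}$ for all $1\le j\le J$. In the second case,
$$a_1^2\le\frac{2(J+1)!}{\delta e^{2J}(J+1)^J}\le2\delta.$$
Substituting these bounds for each coordinate in (19) proves the lemma. ∎

**Proof of Theorem 3.**

*A backward observer.* By (3) at $z=0$, the matrix $\Xi=\begin{pmatrix}\bar A&\bar G\\\bar H&0\end{pmatrix}$ has a left inverse $(V^0\ \ L^0)$. Let $(B_1\ \ B_2)$ be a matrix whose kernel is $\mathrm{range}\,\Xi$.

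The pair $(\Pi V^0,B_1)$ is detectable. Indeed, suppose that $\Pi V^0\xi=\mu\xi$ and $B_1\xi=0$, with $\xi\ne0$ and $|\mu|\ge1$. Then $(\xi^T,0)^T=\Xi X$ for $X=V^0\xi\ne0$, and $\Pi X=\mu\xi$. This contradicts (3) at $z=1/\mu$.

Hence some left inverse $(V\ \ L)=(V^0+YB_1\ \ L^0+YB_2)$ has $\rho(\Pi V)<1$. The matrix $\Theta=V\Pi$ then satisfies $\rho(\Theta)<1$ and
$$X_k=\Theta X_{k+1}+LHX_k-\Theta\omega_k.\tag{20}$$

Take $h=\lceil c_0\log T\rceil$ with $\|\Theta^h\|\le c/T$. We may assume $h\le T$, since for bounded $T$ the filter $\bar X_k$ suffices. In this proof the label is
$$\lambda_k=\sum_{j<h}\Theta^jLy_{k+j}+\Theta^hZ_{k+h}-\bar X_k.$$
Iterating (20) gives
$$\lambda_k=e_k+\sum_{j<h}\Theta^j(Lv_{k+j}+\Theta\omega_{k+j})-\Theta^h\xi_{k+h}.\tag{21}$$
By (9) and the triangle inequality for the sub-Gaussian norm, $\lambda_k$ is sub-Gaussian under $P$, uniformly in $k$, $h$ and $P$. For $a=c_1\sqrt{\log T}$ with $c_1$ large, it follows that $E_P\|\lambda_k-\mathrm{sat}(\lambda_k,a)\|^2\le c/T$.

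*The filter.* Take $z$ and $\mathcal Y_k^-$ from Step 3 of Appendix B. Let $f_P,f_Q$ be the conditional densities of $z$ given $\mathcal Y_k^-$ under the two models. The noises of unavailable time-$k$ measurements have conditional mean zero. So (21) and Tweedie's formula give
$$E_P\{e_k\mid\mathcal Y_k\}=E_P\{\lambda_k\mid\mathcal Y_k\}+\tilde L\frac{\nabla f_P(z)}{f_P(z)}+\Theta^hE_P\{\xi_{k+h}\mid\mathcal Y_k\}.\tag{22}$$
Here gradients are taken in $z$, and $\tilde L$ consists of the columns of $LR^{1/2}$ for the available measurements. Define
$$\hat z_{k,i}=\bar X_k+E_Q\{\mathrm{sat}(\lambda_k,a)\mid\mathcal Y_k\}+\tilde L\frac{\nabla f_Q(z)}{f_Q(z)+\delta},\qquad\delta=T^{-m-2}.\tag{23}$$
This is well defined $P$-almost surely, because finitely many measurements have a positive joint density under every model.

*The regret.* Clip $\lambda_k$ in (22), replace its denominator by $f_P+\delta$, and drop its last term. Each change has mean square at most $c/T$. For the denominator, this follows from the Cauchy–Schwarz inequality, the bound $E_P\|\nabla f_P/f_P\|^4\le c$, and (13) with $t=T$.

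It remains to replace $P$ by $Q$. Write $\mathrm{KL}_t=\mathrm{KL}_t(P\|Q)$, with $\mathrm{KL}_t=0$ for $t<0$, and assume $\mathrm{KL}_{2T}<\infty$. Both $\mathcal Y_k^-$ and $\mathcal Y_k$ contain $y_0,\dots,y_{k-d}$. By Pinsker's inequality and the chain rule, the clipped conditional mean changes in mean square by at most
$$ca^2(\mathrm{KL}_{k+h}-\mathrm{KL}_{k-d}).$$
By Lemma 3, applied conditionally on $\mathcal Y_k^-$, the score term changes in mean square by at most
$$c(\log T)^3(\mathrm{KL}_k-\mathrm{KL}_{k-d})+c\delta.$$
Summing over $k<T$ gives
$$\mathrm{Reg}_{T,i}(P)\le c+c\big(a^2(h+d)+d(\log T)^3\big)\mathrm{KL}_{2T},$$
which is the stated bound. ∎

**Proof of Corollary 2.** Let $Q$ be the uniform mixture of the models in the net. A finite mixture of models is a model. If the net point $F'$ is within $\varepsilon$ of $F$, the relative entropy between the laws of $(x_0,\dots,x_{2T})$ under $P_F$ and $P_{F'}$ is at most $\|\Sigma^{-1}\|T\varepsilon^2$. By data processing, the same bound holds for the measurements. Since $Q\ge P_{F'}/N_\varepsilon$,
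$$\mathrm{KL}_{2T}(P_F\|Q)\le\log N_\varepsilon+\|\Sigma^{-1}\|T\varepsilon^2 .$$
Theorem 3 completes the proof. ∎
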